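# Exact Dependency Tuples for Pipelined Parallel Rewriting of Innermost Terminating Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baudon, Fuhs and Gonnord showed that Parallel Dependency Tuples bound the runtime of parallel-innermost rewriting, and that the bound is exact under confluence. We extend this result from one strategy to a family of strategies in which a function may start while some of its arguments are still being evaluated. For every *admissible* choice of such arguments, we construct a Dependency Tuple problem, with auxiliary symbols, whose complexity equals the parallel runtime of each innermost terminating start term. Parallel-innermost rewriting is admissible for every rewrite system. For orthogonal systems every choice is admissible, and the most permissive one yields the least number of multisteps that normalise such a term. Our bounds never exceed the earlier one, and proofs of the earlier bound by polynomial interpretations carry over with the same degree.

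## 1 Introduction

A static bound on parallel runtime tells us how much a program can gain from more processors. For term rewrite systems (TRSs), Baudon, Fuhs and Gonnord [2, 3] obtain such bounds by a reduction to the sequential framework of Dependency Tuples (DTs) [9]. Their running example computes the size of a tree:

$$
\begin{aligned}
\mathsf{plus}(\mathsf{Zero},x_2)&\to x_2 &\mathsf{size}(\mathsf{Nil})&\to\mathsf{Zero}\\
\mathsf{plus}(\mathsf S(x_1),x_2)&\to\mathsf S(\mathsf{plus}(x_1,x_2))\quad &\mathsf{size}(\mathsf{Tree}(x_0,x_1,x_2))&\to\mathsf S(\mathsf{plus}(\mathsf{size}(x_1),\mathsf{size}(x_2)))
\end{aligned}
$$

They show that this TRS, which we call $\mathcal R_{\mathsf{size}}$, has parallel-innermost complexity $\Theta(n^2)$. Asymptotically, this is no better than sequential evaluation. But the obstacle lies in the strategy. The function $\mathsf{plus}$ could consume each $\mathsf S$ as soon as it is produced, and with such *pipelining* the complexity is $\Theta(n)$. The journal version [3] names strategies that rewrite more positions at once as a next step.

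We treat a family of such strategies. A *strictness policy* states which arguments of each function must be normal forms before the function may be applied. Our results are as follows.

- For each admissible policy (Definition 2), we give a DT problem whose complexity **equals** the parallel runtime of every innermost terminating start term (Theorem 3(a)). Innermost termination holds whenever the bound of [2] is finite.
- A variant gives an upper bound for admissible policies with no termination assumption. It is at most the bound of [2]. For parallel-innermost rewriting it is exact for every TRS (Theorem 3(b)).
- For orthogonal TRSs and innermost terminating start terms, we capture the **optimal** number of multisteps over all strategies (Corollary 1). This can be exponentially smaller than the parallel-innermost runtime.
- Proofs by polynomial interpretations for the DT problem of [2] extend to ours (Theorem 4). For $\mathcal R_{\mathsf{size}}$, a linear interpretation proves the pipelined bound $\mathcal O(n)$.

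The main difficulty is that the time for a nested call is no longer the time for its arguments plus the time for the call itself. Different parts of a value arrive at different times, and some are discarded unfinished. Our tuples therefore follow one position of the result *backwards* through the computation.

Section 2 fixes notation. Section 3 defines the strategies and describes their critical paths. Section 4 turns this description into a DT problem, and Section 5 derives bounds from it. Section 6 discusses related work. Proofs are in the appendix.

## 2 Term Rewriting and Parallel Dependency Tuples

We use standard notation [12]. Let $\mathcal R$ be a finite TRS over a finite signature $\Sigma$, with defined symbols $\Sigma_d$ and constructors $\Sigma_c$. We write $\mathcal V(t)$, $\mathit{Pos}(t)$ and $\mathit{Pos}_d(t)$ for the variables of $t$, its positions, and its positions with a defined symbol. The derivation height $\mathrm{dh}(t,\to)\in\mathbb N\cup\{\omega\}$ is the supremum of the lengths of $\to$-sequences from $t$.

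A term is *innermost terminating* if it starts no infinite sequence of innermost steps $\to_{\mathsf i}$. A *value* of $t$ is a normal form $w$ with $t\to_{\mathsf i}^*w$, written $t\Downarrow w$. Values may contain variables and defined symbols. A *call* is a term $g(\vec u)$ with $g\in\Sigma$ whose arguments are normal forms. It is *basic* if $g\in\Sigma_d$ and its arguments contain no defined symbol. We use two immediate facts throughout:

- $g(\vec t\,)\Downarrow w$ iff there are values $u_j$ of the $t_j$ with $g(\vec u)\Downarrow w$.
- For a call $u$, we have $u\Downarrow w$ iff either $u=w$ is normal, or $u=\ell\sigma$ and $r\sigma\Downarrow w$ for a rule $\ell\to r$.

For $t=f(\vec t\,)$ with $f\in\Sigma_d$, let $t^\sharp=f^\sharp(\vec t\,)$, where $f^\sharp$ is a fresh *tuple symbol*. A DT is a rule $s\to\mathsf{Com}_m(s_1,\dots,s_m)$ in which $s$ and the $s_j$ have tuple symbols at their roots. A *DT problem* $P=\langle\mathcal D,\mathcal S,\mathcal Q\rangle$ consists of a set $\mathcal D$ of DTs, a subset $\mathcal S$ of *counted* DTs, and a TRS $\mathcal Q$.

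A *chain tree* for $t^\sharp$ [9] has instances of DTs from $\mathcal D$ as its nodes. Their left-hand sides are $\mathcal Q$-normal, and that of the root is $t^\sharp$. The left-hand sides of a node's children are obtained by innermost $\mathcal Q$-rewriting from pairwise different arguments of the node's right-hand side. We write $\mathit{Cplx}_P(t^\sharp)$ for the supremum of the numbers of counted nodes in such trees, with $\sup\emptyset=0$. Finally, $\mathrm{irc}_P(n)$ is the supremum of $\mathit{Cplx}_P(t^\sharp)$ over the basic terms $t$ of $\mathcal R$ with $|t|\le n$.

We are slightly more liberal than [9] in one respect. A DT problem may use auxiliary function symbols and tuple symbols, while its start terms remain those of $\mathcal R$ over $\Sigma$.

The set $\mathit{PDT}(\mathcal R)$ of *Parallel Dependency Tuples* contains
$$\ell^\sharp\to\mathsf{Com}_m(r|_{\pi_1}^\sharp,\dots,r|_{\pi_m}^\sharp)$$
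for each rule $\ell\to r$ and each maximal chain $\pi_1,\dots,\pi_m$ in $\mathit{Pos}_d(r)$ under the prefix order. Let $P_{\mathrm{PDT}}=\langle\mathit{PDT}(\mathcal R),\mathit{PDT}(\mathcal R),\mathcal R\rangle$. A *parallel-innermost* step, written $\Rightarrow_{\mathrm{str}}$, contracts all innermost redexes at once. The result that we improve is the following.

**Theorem 1 (Parallel Dependency Tuples [2, 3]).** *For every call $t$ with a defined root, $\mathrm{dh}(t,\Rightarrow_{\mathrm{str}})\le\mathit{Cplx}_{P_{\mathrm{PDT}}}(t^\sharp)$. Equality holds if $\Rightarrow_{\mathrm{str}}$ is confluent.*

## 3 Parallel Rewriting with Strictness Policies

**Definition 1 (Policy, Parallel Step).** A *policy* $\mu$ declares each argument position of each defined symbol to be *strict* or *lenient*. A redex is *ready* if its strict arguments are normal forms. The relation $\Rrightarrow$ is defined inductively:

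1. $x\Rrightarrow x$ for variables $x$.
2. $g(\vec t\,)\Rrightarrow g(\vec t\,')$ if $g(\vec t\,)$ is not a ready redex and $t_j\Rrightarrow t_j'$ for all $j$.
3. $\ell\tau\Rrightarrow r\tau'$ if $\ell\to r\in\mathcal R$, the redex $\ell\tau$ is ready, and $x\tau\Rrightarrow x\tau'$ for all $x\in\mathcal V(\ell)$.

We write $t\Rightarrow_\mu t'$ if $t\Rrightarrow t'$ and $t$ is not normal. Let $\mathrm{prc}^\mu_{\mathcal R}(n)$ be the supremum of $\mathrm{dh}(t,\Rightarrow_\mu)$ over basic terms with $|t|\le n$.

The policy $\mathrm{str}$ makes all arguments strict. Its ready redexes are the innermost ones, so it gives parallel-innermost rewriting, and $\mathrm{prc}^{\mathrm{str}}_{\mathcal R}$ is the function $\mathrm{pirc}_{\mathcal R}$ of [2]. The policy $\mathrm{len}$ makes all arguments lenient. For orthogonal TRSs it gives the Gross–Knuth strategy, which contracts all redexes at once, including nested ones.

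**Example 1.** Consider the rules $\mathsf g(\mathsf{Zero},y)\to\mathsf S(y)$ and $\mathsf g(\mathsf S(x),y)\to\mathsf g(x,\mathsf g(x,y))$. Under $\mathrm{str}$, the two recursive calls run one after the other, so $\mathsf g(\mathsf S^m(\mathsf{Zero}),\mathsf{Zero})$ needs $2^{m+1}-1$ steps. Under $\mathrm{len}$, all occurrences of $\mathsf g$ are rewritten together, and $m+1$ steps suffice. The two complexities are $\Theta(2^n)$ and $\Theta(n)$.

We restrict lenient arguments so that early application affects when a rule is applied, but not which rules can be applied. A variable of a rule is *lenient* if it occurs in a lenient argument of the left-hand side.

**Definition 2 (Admissible Policy).** A policy is *admissible* for $\mathcal R$ if every rule $\ell=f(\ell_1,\dots,\ell_n)\to r$ satisfies the following.

- **(A1)** Each lenient variable occurs only once in $\ell$. No non-variable subterm of a lenient argument $\ell_j$ unifies with a renamed left-hand side.
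- **(A2)** If $\ell$ unifies with a renamed left-hand side $f(\ell_1',\dots,\ell_n')$, then for each lenient $j$ the terms $\ell_j$ and $\ell_j'$ are equal up to renaming.
- **(A3)** No lenient variable occurs more than once in $r$, or every term has at most one value.

For $\mathrm{str}$ these conditions hold trivially, so $\mathrm{str}$ is admissible for every TRS. For an orthogonal (left-linear, non-overlapping) TRS, every policy is admissible.

We now describe the time at which a position of the result becomes available. Let $\ell\sigma$ be a call that matches the rule $\ell\to r$. A position of $\ell\sigma$ is *awaited* by this rule if it is a non-variable position of $\ell$ or lies in a strict argument. In particular, the root $\varepsilon$ is awaited.

**Definition 3 (Trace).** We define two judgements by simultaneous induction. They are $t\vdash(w,p)\xrightarrow{c}a$ for terms $t$ and $u\Vdash(w,p)\xrightarrow{c}a$ for calls $u$. In (T2) and (T3), we require $t_j\Downarrow u_j$ for all $j$. In (C2) and (C3), $\ell\to r$ is a rule and $\ell\sigma$ is a call.

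- **(T1)** $x\vdash(x,\varepsilon)\xrightarrow{0}\varepsilon$ for variables $x$.
- **(T2)** If $g(\vec u)\Vdash(w,p)\xrightarrow{c}\varepsilon$, then $g(\vec t\,)\vdash(w,p)\xrightarrow{c}\varepsilon$.
- **(T3)** If $g(\vec u)\Vdash(w,p)\xrightarrow{c}iq$ and $t_i\vdash(u_i,q)\xrightarrow{d}a$, then $g(\vec t\,)\vdash(w,p)\xrightarrow{c+d}ia$.
- **(C1)** If the call $u$ is normal and $p\in\mathit{Pos}(u)$, then $u\Vdash(u,p)\xrightarrow{0}p$.
- **(C2)** If $r\sigma\vdash(w,p)\xrightarrow{c}a$ and $b$ is awaited, then $\ell\sigma\Vdash(w,p)\xrightarrow{c+1}b$.
- **(C3)** If $r\sigma\vdash(w,p)\xrightarrow{c}o'q$ and $r|_{o'}=\ell|_o$ is a variable, then $\ell\sigma\Vdash(w,p)\xrightarrow{c}oq$.

A derivation of the first judgement is a *trace of $t$ from $(w,p)$* with *cost* $c$ and *exit* $a$. A derivation of the second is a *call trace*.

Clause (C2) pays for a rule application and moves to a position for which that application waited. Clause (C3) follows data that the rule merely passes on, and pays nothing.

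**Example 2.** In $\mathcal R_{\mathsf{size}}$, the term $\mathsf{plus}(\mathsf{plus}(\mathsf S(\mathsf{Zero}),\mathsf{Zero}),\mathsf{Zero})$ needs four steps under $\mathrm{str}$ and three under $\mathrm{len}$. Under $\mathrm{len}$, it has the following trace from $(\mathsf S(\mathsf{Zero}),1)$. The trace pays for the second step of the outer call and passes through its first step by (C3). It then pays for both steps of the inner call, so its cost is 3.

Traces refer only to sequential innermost evaluations. They nevertheless determine the parallel runtime.

**Theorem 2 (Traces Determine Derivation Height).** *Let $\mu$ be admissible for $\mathcal R$, and let $t$ be innermost terminating. Then $\mathrm{dh}(t,\Rightarrow_\mu)$ is the supremum of the costs of the traces of $t$.*

## 4 From Traces to Dependency Tuples

We now build DTs whose chains enumerate traces. Each of them has the form $s\to\mathsf{Com}_1(s')$, which we abbreviate to $s\to s'$. Their arguments record an expected value $z$, a position $e$ in that value, and a stack $k$ of pending calls.

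Positions are encoded with a constant $\mathsf{nil}$ and unary symbols $\mathsf d_{g,i}$. Let $p=i_1\cdots i_m$ be a position of $v$, and let $g_1,\dots,g_m$ be the symbols of $v$ at the proper prefixes of $p$. We put
$$\langle p\rangle_v[e]=\mathsf d_{g_1,i_1}(\cdots\mathsf d_{g_m,i_m}(e)\cdots),\qquad \langle p\rangle_v=\langle p\rangle_v[\mathsf{nil}].$$
Let $\mathcal R^\circ$ extend $\mathcal R$ by the rules
$$\mathsf{pos}(y)\to\mathsf{nil},\qquad \mathsf{pos}(g(\vec y))\to\mathsf d_{g,i}(\mathsf{pos}(y_i))$$
for all $g\in\Sigma$ and all argument positions $i$ of $g$. For a normal form $v$ over $\Sigma$, the values of $\mathsf{pos}(v)$ are exactly the terms $\langle p\rangle_v$ with $p\in\mathit{Pos}(v)$.

A *branch* $\beta$ is a rule $\ell=f(\vec\ell\,)\to r$ together with a leaf position $\lambda$ of $r$. Let $\vec x$ list $\mathcal V(\ell)$. For each prefix $\pi$ of $\lambda$, including $\lambda$ itself, we abbreviate
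$$A_{\beta,\pi}[z,e,k]=\mathsf{at}_{\beta,\pi}(\vec x,\vec s,z,e,k).$$
Here $\vec s$ lists the arguments of $r|_\pi$, and is empty if $r|_\pi$ is a variable.

**Definition 4 (Trace Tuples, $P_\mu$, $P_\mu^+$).** The set $\mathcal D_\mu$ consists of the following DTs, in which $\vec y,z,e,k$ are fresh variables. For $f\in\Sigma_d$ and $g\in\Sigma$:

$$
\begin{aligned}
&\text{(D1)}& f^\sharp(\vec y)&\to\mathsf{init}_f(\vec y,f(\vec y))\\
&\text{(D2)}& \mathsf{init}_f(\vec y,z)&\to\mathsf{call}_f(\vec y,z,\mathsf{pos}(z),\mathsf{bot})\\
&\text{(D3)}& \mathsf{call}_g(\vec y,g(\vec y),e,k)&\to\mathsf{ret}(e,k)
\end{aligned}
$$

For each branch $\beta$ as above:

$$\text{(D4)}\qquad\mathsf{call}_f(\vec\ell,z,e,k)\to A_{\beta,\varepsilon}[z,e,k]$$

For each branch and each prefix $\pi$ of $\lambda$ at which $r$ has a function symbol $g$:

$$
\begin{aligned}
&\text{(D5)}& \mathsf{at}_{\beta,\pi}(\vec x,\vec y,z,e,k)&\to\mathsf{call}_g(\vec y,z,e,\mathsf{fr}_{\beta,\pi}(\vec x,\vec y,k))\\
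&\text{(D6)}& \mathsf{ret}(\mathsf d_{g,i}(e),\mathsf{fr}_{\beta,\pi}(\vec x,\vec y,k))&\to A_{\beta,\pi i}[y_i,e,k]\quad\text{if $\pi i$ is a prefix of $\lambda$}\\
&\text{(D7)}& \mathsf{ret}(e,\mathsf{fr}_{\beta,\pi}(\vec x,\vec y,k))&\to\mathsf{fire}_\beta(\vec x,k)
\end{aligned}
$$

For each branch in which $r|_\lambda$ is a variable $x$:

$$
\begin{aligned}
&\text{(D8)}& \mathsf{at}_{\beta,\lambda}(\vec x,x,e,k)&\to\mathsf{ret}(\langle o\rangle_\ell[e],k)\quad\text{for each $o$ with $\ell|_o=x$}\\
&\text{(D9)}& \mathsf{at}_{\beta,\lambda}(\vec x,x,e,k)&\to\mathsf{fire}_\beta(\vec x,k)
\end{aligned}
$$

For each branch:

$$
\begin{aligned}
&\text{(D10)}& \mathsf{fire}_\beta(\vec x,k)&\to\mathsf{ret}(\langle o\rangle_\ell,k)&&\text{for each non-variable position $o$ of $\ell$}\\
&\text{(D11)}& \mathsf{fire}_\beta(\vec x,k)&\to\mathsf{ret}(\mathsf d_{f,i}(\mathsf{pos}(\ell_i)),k)&&\text{for each strict argument $i$ of $f$}
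\end{aligned}
$$

Let $\mathcal S_\mu$ consist of (D10) and (D11), and let $P_\mu=\langle\mathcal D_\mu,\mathcal S_\mu,\mathcal R^\circ\rangle$. The problem $P_\mu^+$ additionally contains, as counted DTs, the *dependency pairs* [1] $\ell^\sharp\to r|_\pi^\sharp$ for $\ell\to r\in\mathcal R$ and $\pi\in\mathit{Pos}_d(r)$.

Both problems can be computed in polynomial time. The policy enters only through (D11). The repeated variables in (D3), (D8) and (D9) check that the evaluation being traced produces the expected value. This keeps non-deterministic choices consistent.

We can now state our main result.

**Theorem 3 (Exact Parallel Complexity via Trace Tuples).** *Let $\mu$ be admissible for $\mathcal R$, and let $t$ be a call with a defined root.*

*(a) If $t$ is innermost terminating, then*
$$\mathrm{dh}(t,\Rightarrow_\mu)=\mathit{Cplx}_{P_\mu}(t^\sharp).$$

*(b) Without any termination assumption,*
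$$\mathrm{dh}(t,\Rightarrow_\mu)\le\mathit{Cplx}_{P_\mu^+}(t^\sharp)\le\mathit{Cplx}_{P_{\mathrm{PDT}}}(t^\sharp).$$
*The first inequality is an equality for $\mu=\mathrm{str}$. If $\mathit{Cplx}_{P_\mu^+}(t^\sharp)$ is finite, then $t$ is innermost terminating.*

Taking suprema, we obtain $\mathrm{prc}^\mu_{\mathcal R}\le\mathrm{irc}_{P_\mu^+}\le\mathrm{irc}_{P_{\mathrm{PDT}}}$ for every admissible $\mu$. If all basic terms are innermost terminating, then also $\mathrm{prc}^\mu_{\mathcal R}=\mathrm{irc}_{P_\mu}$.

**Example 3 ((A2) and (A3) Cannot Be Dropped).** We use the policy $\mathrm{len}$. The rules
$$\mathsf s\to\mathsf{or}(\mathsf T,\mathsf a),\quad\mathsf a\to\mathsf b,\quad\mathsf b\to\mathsf T,\quad\mathsf{or}(\mathsf T,y)\to\mathsf T,\quad\mathsf{or}(x,\mathsf T)\to\mathsf T$$
violate only (A2). The term $\mathsf s$ has derivation height 2, whereas $\mathit{Cplx}_{P_{\mathrm{len}}}(\mathsf s^\sharp)=4$. The rules
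$$\mathsf s\to\mathsf f(\mathsf a),\quad\mathsf f(x)\to\mathsf h(x,x),\quad\mathsf a\to\mathsf b,\quad\mathsf b\to\mathsf T,\quad\mathsf b\to\mathsf F,\quad\mathsf h(\mathsf T,\mathsf F)\to\mathsf T$$
violate only (A3). Here the derivation height of $\mathsf s$ is 4, whereas $\mathit{Cplx}_{P_{\mathrm{len}}}(\mathsf s^\sharp)=3$.

In an orthogonal TRS, a *multistep* contracts an arbitrary set of redexes, which may be nested.

**Corollary 1 (Optimal Parallel Time).** *Let $\mathcal R$ be orthogonal, and let $t$ be an innermost terminating call with a defined root. Then $\mathit{Cplx}_{P_{\mathrm{len}}}(t^\sharp)$ is the least number of multisteps that take $t$ to its normal form.*

Under these assumptions, a lower bound for $P_{\mathrm{len}}$ applies to every strategy that proceeds by multisteps. By Example 1, lower bounds obtained from Theorem 1 do not have this property.

## 5 Finding Bounds with Polynomial Interpretations

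An exact reduction is useful only if the resulting problems can be analysed. We show that the interpretation method of [9, 2] remains available.

Let $\mathit{Pol}$ assign to each symbol a polynomial with coefficients in $\mathbb N$. As in [9], each $\mathsf{Com}_m$ is interpreted as a sum. Each constructor in $\Sigma_c$ is interpreted as a constant plus the sum of some of its arguments. A rule $s\to s'$ is *weakly* (*strictly*) *oriented* if $\mathit{Pol}(s)\ge\mathit{Pol}(s')$ (respectively $>$) for all natural values of the variables.

An *interpretation proof of degree $d$* for $\langle\mathcal D,\mathcal S,\mathcal Q\rangle$ is a finite list of such interpretations with three properties:

- Each of them weakly orients $\mathcal D\cup\mathcal Q$.
- Each DT in $\mathcal S$ is strictly oriented by at least one of them.
- All polynomials $\mathit{Pol}(f^\sharp)$ with $f\in\Sigma_d$ have degree at most $d$.

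This amounts to repeated use of the reduction pair processor. Its soundness argument is unaffected by our auxiliary symbols.

**Lemma 1 (Soundness of Interpretation Proofs, cf. [9]).** *If $P$ has an interpretation proof of degree $d$, then $\mathrm{irc}_P(n)\in\mathcal O(n^d)$.*

**Theorem 4 (Interpretation Proofs Carry Over).** *If $P_{\mathrm{PDT}}$ has an interpretation proof of degree $d$, then so do $P_\mu$ and $P_\mu^+$, for every policy $\mu$.*

The proof and the next example use the same template. Given polynomials $G_g(\vec y)$ and $B_{\beta,\pi}(\vec x)$ and numbers $\delta_\beta\in\{0,1\}$, we interpret

$$
\begin{aligned}
\mathsf{call}_g(\vec y,z,e,k)&\mapsto G_g(\vec y)+e+k,&\mathsf{ret}(e,k)&\mapsto e+k,\\
\mathsf{at}_{\beta,\pi}(\vec x,\vec y,z,e,k)&\mapsto G_g(\vec y)+B_{\beta,\pi}(\vec x)+e+k,\quad&\mathsf{fire}_\beta(\vec x,k)&\mapsto\delta_\beta+k,\\
\mathsf{fr}_{\beta,\pi}(\vec x,\vec y,k)&\mapsto B_{\beta,\pi}(\vec x)+k,&\mathsf{nil},\ \mathsf{bot}&\mapsto0,\\
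\mathsf{init}_f(\vec y,z)&\mapsto G_f(\vec y)+\mathit{Pol}(\mathsf{pos})(z).
\end{aligned}
$$

In the entry for $\mathsf{at}_{\beta,\pi}$, the symbol $g$ is the root of $r|_\pi$, and the summand $G_g$ is omitted if $r|_\pi$ is a variable. The template always weakly orients (D2), (D3) and (D5). It weakly orients (D7) and (D9) whenever $B_{\beta,\pi}\ge\delta_\beta$.

**Example 4 ($\mathcal R_{\mathsf{size}}$ Is Linear with Pipelining).** The TRS is orthogonal, so $\mathrm{len}$ is admissible. We interpret

$$
\begin{gathered}
\mathsf{Zero},\mathsf{Nil}\mapsto0,\qquad\mathsf S(y)\mapsto y+1,\qquad\mathsf{Tree}(y_0,y_1,y_2)\mapsto y_0+y_1+y_2+1,\\
\mathsf{plus}(y_1,y_2)\mapsto y_1+y_2,\qquad\mathsf{size}(y)\mapsto y,\qquad\mathsf{pos}(y)\mapsto y,\\
\mathsf{plus}^\sharp(y_1,y_2)\mapsto y_1+y_2+1,\qquad\mathsf{size}^\sharp(y)\mapsto2y+1.
\end{gathered}
$$

Let $\mathsf d_{\mathsf S,1}(e)\mapsto e+1$, and interpret all other $\mathsf d_{g,i}$ by the identity. In the template, take $G_{\mathsf{plus}}=1$, $G_{\mathsf{size}}(y)=y+1$, $G_g=0$ for constructors, and $\delta_\beta=1$. For the recursive $\mathsf{size}$-rule and $\pi\in\{\varepsilon,1\}$, let $B_{\beta,\pi}=x_1+x_2+2$. In all other cases, let $B_{\beta,\pi}=1$.

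This weakly orients $\mathcal R^\circ$ and (D1), and it strictly orients the dependency pairs. The remaining conditions are as follows.

- (D4) requires $x_0+x_1+x_2+2\ge x_1+x_2+2$ for the recursive $\mathsf{size}$-rule, and $1\ge1$ for the other rules.
- (D6) is an equality except at position $1$ of the recursive $\mathsf{size}$-rule. There it requires $x_1+x_2+2\ge(x_i+1)+1$.
- (D8) holds because the path to a variable in a left-hand side passes at most one $\mathsf S$.
- (D10) reads $1+k>k$. There are no DTs (D11).

Hence $P_{\mathrm{len}}^+$ has an interpretation proof of degree 1. Since $\mathsf{plus}(\mathsf S^m(\mathsf{Zero}),\mathsf{Zero})$ needs $m+1$ steps, we get $\mathrm{prc}^{\mathrm{len}}_{\mathcal R_{\mathsf{size}}}(n)\in\Theta(n)$. No analysis of $P_{\mathrm{PDT}}$ can give this bound, because that problem has complexity $\Theta(n^2)$ [2].

## 6 Related Work, Conclusion, and Future Work

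*Related work.* The closest work is that of Baudon, Fuhs and Gonnord [2, 3], which builds on the DT framework of Noschinski, Emmes and Giesl [9]. We take from it the idea of representing parallelism by a non-deterministic choice of a path through a right-hand side. The journal version [3] adds a stronger confluence criterion and keeps the parallel-innermost strategy.

Blelloch and Reid-Miller [4] showed that pipelining can reduce parallel time asymptotically. Greiner and Blelloch [7] give a cost semantics for speculative evaluation that records when the parts of a value become available. Das, Hoffmann and Pfenning [5] analyse pipelines of message-passing processes with temporal session types.

Following positions backwards through a reduction is the idea of origin tracking [6]. Causal dependence between rewrite steps has been studied through Hyland–Wadsworth and Lévy labels [12, Chapter 8] and through event structures [8]. For string rewriting, van Oostrom [10] recovers greedy multistep reductions from causal graphs. Theorem 2 is a critical-path statement in this tradition, and it allows erasing and duplicating rules. The stacks in Definition 4 are defunctionalised continuations in the sense of Reynolds [11]. We know of no earlier exact DT characterisation for pipelined strategies.

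*Conclusion and future work.* For innermost terminating start terms, DTs capture the exact parallel runtime under every admissible strictness policy. For orthogonal TRSs, this includes the optimal strategy. We do not claim exactness for terms that reach a normal form only by discarding a non-terminating argument, as in programs with infinite streams. Traces over partial values might cover them. We have not implemented the construction, and an experimental evaluation remains to be done.

## A Proofs

Throughout the appendix, *terminating* means innermost terminating. We use the following standard observation.

**(N)** Suppose that $s\tau$ is not terminating, but $x\tau$ is terminating for all $x\in\mathcal V(s)$. Then $s$ has a subterm $g(\vec s\,)$ such that all $s_j\tau$ are terminating and have values $u_j$ for which $g(\vec u)$ is not terminating.

To see this, take a minimal subterm of $s$ whose instance is not terminating. An infinite innermost sequence from this instance contains a root step. The term before the first root step is the required $g(\vec u)$.

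### A.1 Proof of Theorem 2

The first two lemmas hold for every policy.

**Lemma 2 (Basic Properties of Traces).**

*(a) A term $t$ has a trace from $(w,p)$ iff $t\Downarrow w$ and $p\in\mathit{Pos}(w)$. The exit of a trace or call trace is a position of the traced term.*

*(b) Every trace of a normal form $t$ from $(t,p)$ has cost 0 and exit $p$. Hence a call has the same costs for its traces as for its call traces.*

*(c) Let $t\Downarrow w$ and $p\in\mathit{Pos}(w)$. If all traces of $t$ from $(w,p)$ have cost 0, then $p\in\mathit{Pos}(t)$, and $t$ and $w$ carry the same symbol or variable at $p$. If this premise holds for all $p\in\mathit{Pos}(w)$, then $t=w$.*

*Proof.* (a) The "only if" direction and the claim on exits follow by induction on derivations. For the converse, use induction on the length of a sequence $t\to_{\mathsf i}^*w$, and then on $t$. Variables are covered by (T1). For $t=g(\vec t\,)$, the sequence passes through a call $u=g(\vec u)$ with $t_j\Downarrow u_j$. If it continues with $u=\ell\sigma\to_{\mathsf i}r\sigma$, apply the induction hypothesis to $r\sigma$, then (C2) with exit $\varepsilon$, then (T2). Otherwise $u=w$. Apply (C1), followed by (T2), or by (T3) and the induction hypothesis for an argument.

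(b) Use induction on $t$. The only call traces of a normal form are those from (C1).

(c) Use induction on $t$, where the variable case is trivial. Let $t=g(\vec t\,)$, and choose values $u_j$ of the $t_j$ with $g(\vec u)\Downarrow w$. If $g(\vec u)$ were a redex, then (a), (C2) and (T2) would give a trace of positive cost. So $w=g(\vec u)$, which settles $p=\varepsilon$. If $p=iq$, every trace of $t_i$ from $(u_i,q)$ extends by (C1) and (T3) to a trace of $t$ from $(w,p)$ with the same cost. So the induction hypothesis applies to $t_i$. ∎

A *valuation of $\tau$ on $s$* is a substitution $\sigma$ with $x\tau\Downarrow x\sigma$ for all $x\in\mathcal V(s)$. A *split trace* of $(s,\tau)$ from $(w,p)$ consists of:

- a valuation $\sigma$ of $\tau$ on $s$;
- a trace of $s\sigma$ from $(w,p)$, with some cost $c_0$ and exit $a$;
- if $a=oq$ and $s|_o$ is a variable $x$, a trace of $x\tau$ from $(x\sigma,q)$, with some cost $d$.

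If the third component is absent, let $d=0$. The cost of the split trace is $c_0+d$. By Lemma 2(a), the first two components can always be completed to a split trace.

**Lemma 3 (Substitution).**

*(a) Every split trace of $(s,\tau)$ from $(w,p)$ yields a trace of $s\tau$ from $(w,p)$ with the same cost. In particular, for a valuation $\sigma$, every value of $s\sigma$ is a value of $s\tau$.*

*(b) Suppose that $x\tau$ has at most one value whenever $x$ occurs more than once in $s$. Then every trace of $s\tau$ from $(w,p)$ yields a split trace from $(w,p)$ with the same cost. In particular, every value of $s\tau$ is a value of $s\sigma$ for some valuation $\sigma$.*

*Proof.* The claims on values follow from those on traces by Lemma 2(a). We use induction on $s$. If $s$ is a variable $x$, then by Lemma 2(b) a split trace from $(w,p)$ amounts to a trace of $x\tau$ from $(w,p)$.

Let $s=g(\vec s\,)$. A trace of an instance of $s$ consists of values $\vec u$ of the arguments, a call trace of $g(\vec u)$, and, if the latter has exit $iq$, a trace of argument $i$ from $(u_i,q)$. In both directions we keep $\vec u$ and the call trace. We apply the induction hypothesis on traces to argument $i$, if present, and the one on values to all other arguments. In (b), this gives one valuation for each $s_j$. By assumption they agree on shared variables, so they combine to a valuation on $s$. ∎

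For the rest of this subsection, let $\mu$ be admissible.

**Lemma 4 (Ready Redexes).** *Let $\ell=f(\vec\ell\,)$ be a left-hand side and $\ell\tau$ a ready redex.*

*(a) The calls $f(\vec u)$ with $\ell_j\tau\Downarrow u_j$ for all $j$ are exactly the terms $\ell\sigma$ for valuations $\sigma$ of $\tau$ on $\ell$.*

*(b) Let $\sigma$ be such a valuation and $q\in\mathit{Pos}(\ell_j\sigma)$. If $jq=oq'$ and $\ell|_o$ is a variable $x$, then the traces of $\ell_j\tau$ from $(\ell_j\sigma,q)$ have the same costs as the traces of $x\tau$ from $(x\sigma,q')$. If $jq$ is awaited, they have cost 0.*

*Proof.* If $j$ is strict, then $\ell_j\tau$ is normal. So every valuation agrees with $\tau$ on $\mathcal V(\ell_j)$, and all traces in question have cost 0.

If $j$ is lenient, then by (A1) the term $\ell_j$ is linear, and $\ell_j\sigma$ is normal for every valuation $\sigma$. Both parts of Lemma 3 apply to $\ell_j$. Together with Lemma 2(b), they give the claims for argument $j$.

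Finally, a lenient argument shares no variable with another argument. So the valuations for the individual arguments can be combined. ∎

**Lemma 5 (Undoing a Parallel Step).** *Let $t$ be terminating and $t\Rrightarrow t'$.*

*(a) If $t'$ has a trace from $(w,p)$ of cost $c$, then $t$ has a trace from $(w,p)$. If $c\ge1$, then $t$ has one of cost at least $c+1$.*

*(b) The term $t'$ is terminating.*

*Proof.* We use induction on $t$. By Lemma 2(a), part (a) implies that values of $t'$ are values of $t$. The variable case is trivial.

**Case 1:** $t=g(\vec t\,)$ is not a ready redex, and $t'=g(\vec t\,')$.

By induction, each $t_j'$ is terminating and its values are values of $t_j$. An infinite innermost sequence from $t'$ would therefore pass through a call that is also an innermost reduct of $t$. This proves (b).

For (a), the given trace uses values $u_j$ of the $t_j'$, a call trace of $u=g(\vec u)$ with cost $c_1$, and possibly a trace of one argument with cost $c_2$. Let $c_2=0$ if the latter is absent. Since $t_j\Downarrow u_j$, we have $t\Downarrow w$, so $t$ has a trace from $(w,p)$. If $c_2\ge1$, the induction hypothesis for that argument and (T3) give cost at least $c+1$.

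It remains to consider $c=c_1\ge1$. The call trace then ends with (C2) or (C3). So $u=\ell\sigma$ for a rule $\ell\to r$, and $r\sigma$ has a trace from $(w,p)$ of cost at least $c-1$. By (C2), *every* awaited position is the exit of a call trace of $u$ from $(w,p)$ of cost at least $c$. By (T3), it suffices to find an awaited position $jq$ and a trace of $t_j$ from $(u_j,q)$ with positive cost.

Suppose that there is none. By Lemma 2(c), $t_j=u_j=\ell_j\sigma$ for each strict $j$. For each lenient $j$, the term $t_j$ agrees with $\ell_j$ at all non-variable positions of $\ell_j$. Lenient variables occur only once in $\ell$, so $t$ is an instance of $\ell$. Its strict arguments are normal. Thus $t$ is a ready redex, a contradiction.

**Case 2:** $t=\ell\tau$ is ready, $t'=r\tau'$, and $x\tau\Rrightarrow x\tau'$ for all $x\in\mathcal V(\ell)$.

If $x$ is not lenient, then $x\tau'=x\tau$ is normal. So by (A3), Lemma 3(b) applies to $\tau'$ and every subterm of $r$. By induction, a valuation $\sigma$ of $\tau'$ on such a subterm is also a valuation of $\tau$. It extends to a valuation of $\tau$ on $\ell$, because every $x\tau$ is terminating. Lemma 4(a) then gives
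$$t\to_{\mathsf i}^*\ell\sigma\to_{\mathsf i}r\sigma.\tag{1}$$

For (a), split the given trace, so that $c=c_0+d$, and extend its valuation $\sigma$ as above. If $d=0$, then (C2) with exit $\varepsilon$ and (T2) give a trace of $t$ with cost $c+1$. If $d\ge1$, the trace of $r\sigma$ has an exit $o'q$ where $r|_{o'}$ is a variable $x$. By induction, $x\tau$ has a trace from $(x\sigma,q)$ of cost at least $d+1$. Choose $o$ with $\ell|_o=x$. Then (C3), Lemma 4(b) and (T3) give a trace of $t$ with cost at least $c_0+d+1$.

For (b), suppose that $r\tau'$ is not terminating. All $x\tau'$ are terminating by induction. By (N), there are a subterm $g(\vec s\,)$ of $r$ and values $u_j$ of $s_j\tau'$ such that $g(\vec u)$ is not terminating. Apply Lemma 3(b) to each $s_j$. The resulting valuations agree on shared variables, so there is a single valuation $\sigma$ with $s_j\sigma\Downarrow u_j$ for all $j$. After extending $\sigma$ as above, $r\sigma$ is not terminating. This contradicts (1). ∎

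**Lemma 6 (Performing a Parallel Step).** *If $t$ has a trace from $(w,p)$ of cost $c$, then some $t'$ with $t\Rrightarrow t'$ has a trace from $(w,p)$ of cost at least $c-1$. In particular, $t\Downarrow w$ implies $t\Rrightarrow t'\Downarrow w$ for some $t'$.*

*Proof.* We use induction on $t$, where the variable case is trivial. Let $t=g(\vec t\,)$, and let the trace use the call $u=g(\vec u)$.

If $t$ is not a ready redex, keep the call trace. Apply the induction hypothesis to the traced argument, if there is one, and its consequence on values to the other arguments.

Now let $t$ be a ready instance of a left-hand side $\ell'$. By Lemma 4(a), $u$ is also an instance of $\ell'$. So the call trace ends with (C2) or (C3), for some rule $\ell\to r$ with $u=\ell\sigma$. Let $c_0$ be the cost of the trace of $r\sigma$ in its premise.

The terms $\ell$ and $\ell'$ unify after renaming. By (A2), each lenient argument $t_j$ is an instance of $\ell_j$. Each strict argument $t_j$ is normal, so it equals $u_j=\ell_j\sigma$. With (A1) we obtain $t=\ell\tau$ for some $\tau$. By Lemma 4(a), $\sigma$ is a valuation of $\tau$ on $\ell$. By induction we can choose $\tau'$ with $x\tau\Rrightarrow x\tau'\Downarrow x\sigma$ for all $x\in\mathcal V(\ell)$. Then $t\Rrightarrow r\tau'$.

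If the call trace ends with (C2), its exit is awaited. So $c=c_0+1$ by Lemma 4(b). Lemma 3(a) gives a trace of $r\tau'$ from $(w,p)$ with cost at least $c_0$.

If it ends with (C3), its exit is $oq$ where $\ell|_o$ is a variable $x$. By Lemma 4(b), $c=c_0+d$, where $d$ is the cost of a trace of $x\tau$ from $(x\sigma,q)$. By induction, we may choose $x\tau'$ so that it has a trace from $(x\sigma,q)$ of cost at least $d-1$. Lemma 3(a) gives a trace of $r\tau'$ from $(w,p)$ with cost at least $c_0+d-1$. ∎

*Proof (of Theorem 2).* Let $t=t_0\Rightarrow_\mu\cdots\Rightarrow_\mu t_m$ with $m\ge1$. By Lemma 5(b), all $t_j$ are terminating. So $t_{m-1}$ has a value, and since $t_{m-1}$ is not normal, it has a trace of positive cost by Lemma 2(c). Applying Lemma 5(a) $m-1$ times gives a trace of $t$ with cost at least $m$.

Conversely, a term with a trace of cost $c\ge1$ is not normal, by Lemma 2(b). By Lemma 6, it has a $\Rightarrow_\mu$-successor with a trace of cost at least $c-1$. Iterating gives a sequence of $c$ steps. ∎

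### A.2 Proof of Theorem 3

Chain trees of $P_\mu$ and $P_\mu^+$ are paths, which we call *chains*. A *state* is an $\mathcal R^\circ$-normal term with a tuple symbol at its root. A *run* is a finite sequence of states in which each step applies a DT from $\mathcal D_\mu$ at the root and then evaluates the result to an $\mathcal R^\circ$-value. Its *cost* is the number of steps that use $\mathcal S_\mu$. On terms over $\Sigma$, evaluation with $\mathcal R^\circ$ and with $\mathcal R$ is the same.

A *stack* is $\mathsf{bot}$ or a normal term $\mathsf{fr}_{\beta,\pi}(\dots,K)$ where $K$ is a stack. Only (D5) pushes a frame, and only (D6) and (D7) pop one.

**Lemma 7 (Runs and Call Traces).** *Let $u=g(\vec u)$ be a call and $w$ a normal form, both over $\Sigma$. Let $p\in\mathit{Pos}(w)$, let $K$ be a stack, and put $C=\mathsf{call}_g(\vec u,w,\langle p\rangle_w,K)$.*

*(a) If $u\Vdash(w,p)\xrightarrow{c}a$, there is a run of cost $c$ from $C$ to $\mathsf{ret}(\langle a\rangle_u,K)$.*

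*(b) Suppose that a run of cost $c$ from $C$ ends at its first state of the form $\mathsf{ret}(E,K)$. Then $u\Vdash(w,p)\xrightarrow{c'}a$ for some $c'\ge c$ and some $a$ with $E=\langle a\rangle_u$.*

*Proof.* Each part is proved together with a claim about right-hand sides. In these claims, $\beta=(\ell\to r,\lambda)$ is a branch, $\pi$ is a prefix of $\lambda$, and $K$ is any stack. Further, $\ell\sigma$ is a call and $v$ a normal form, both over $\Sigma$, and $q\in\mathit{Pos}(v)$. An *entry state* is a state
$$\mathsf{at}_{\beta,\pi}(\vec x\sigma,\vec u\,',v,\langle q\rangle_v,K)$$
with $s_j\sigma\Downarrow u_j'$ for the arguments $s_j$ of $r|_\pi$.

**Claim (a′).** Suppose that $r|_\pi\sigma\vdash(v,q)\xrightarrow{c}a$, and that one of $\lambda$ and $\pi a$ is a prefix of the other. Then some entry state has a run of cost $c$ to $\mathsf{fire}_\beta(\vec x\sigma,K)$. If $\pi a=\lambda q'$ and $r|_\lambda=\ell|_o$ is a variable, it also has a run of cost $c$ to $\mathsf{ret}(\langle oq'\rangle_{\ell\sigma},K)$.

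We prove (a) and (a′) by simultaneous induction on derivations.

For (a′), first let $r|_\pi$ be a variable $x$. By Lemma 2, $v=x\sigma$, $a=q$ and $c=0$. So (D9) and (D8) give the two runs. Otherwise, choose $\vec u\,'$ as in the trace, apply (D5), and use (a) for the call trace. If its exit is $\varepsilon$, finish with (D7); the second assertion is then vacuous. If its exit begins with $i$, then $\pi i$ is a prefix of $\lambda$. Continue with (D6) and with (a′) for the trace of argument $i$.

For (a), clause (C1) corresponds to (D3). For (C2) and (C3), choose a leaf $\lambda$ of $r$ that is comparable, in the prefix order, with the exit of the trace of $r\sigma$. Apply (D4) and then (a′) with $\pi=\varepsilon$. For (C3), take the run to $\mathsf{ret}$. For (C2), take the run to $\mathsf{fire}_\beta$ and reach the awaited position by (D10) or (D11), at cost 1.

**Claim (b′).** Suppose that a run of cost $c$ from an entry state ends at its first $\mathsf{ret}$- or $\mathsf{fire}$-state with stack $K$. Then $r|_\pi\sigma\vdash(v,q)\xrightarrow{c'}a$ for some $c'\ge c$ and some $a$, and one of the following holds:

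- The last state is $\mathsf{fire}_\beta(\vec x\sigma,K)$.
- The last state is $\mathsf{ret}(\langle oq'\rangle_{\ell\sigma},K)$, where $\pi a=\lambda q'$ and $r|_\lambda=\ell|_o$ is a variable.

We prove (b) and (b′) by simultaneous induction on the length of the run.

For (b′), first let $r|_\pi$ be a variable $x$. The run is one step with (D8) or (D9). Matching forces $v=x\sigma$, and the trace from $(v,q)$ with cost 0 and exit $q$ suffices.

Otherwise, $r|_\pi=h(\vec s\,)$. The run begins with (D5), which creates the stack $K'=\mathsf{fr}_{\beta,\pi}(\vec x\sigma,\vec u\,',K)$. To return to stack $K$, it must pass a state $\mathsf{ret}(E,K')$. Apply (b) to the segment from the $\mathsf{call}$-state to the first such state. This gives a call trace of $h(\vec u\,')$ from $(v,q)$. Its cost is at least that of the segment, and $E$ encodes its exit. There are two possible next steps.

- After (D7), the run ends in $\mathsf{fire}_\beta(\vec x\sigma,K)$. Extend the call trace by (T2) or (T3). The argument trace needed for (T3) exists by Lemma 2(a).
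- After (D6), we are in an entry state for $\pi i$. Apply (b′) to the rest of the run, and combine the two traces by (T3).

For (b), if the first step is (D3), then $u=w$ is normal and (C1) applies. Otherwise, the first step is (D4), so $u=\ell\sigma$. Apply (b′) with $\pi=\varepsilon$ up to the first $\mathsf{ret}$- or $\mathsf{fire}$-state with stack $K$. In a $\mathsf{ret}$-state the run is over, and (C3) applies. From $\mathsf{fire}_\beta(\vec x\sigma,K)$, one last step with (D10) or (D11) returns the code of an awaited position, and (C2) applies. ∎

*Proof (of Theorem 3).* **Part (a).** By Theorem 2 and Lemma 2(b), it suffices to show that $\mathit{Cplx}_{P_\mu}(t^\sharp)$ is the supremum of the costs of the call traces of $t=f(\vec u)$.

Take a call trace from $(w,p)$ with cost $c$. Then $t\Downarrow w$, so (D1) and (D2) lead from $t^\sharp$ to $\mathsf{call}_f(\vec u,w,\langle p\rangle_w,\mathsf{bot})$. Lemma 7(a) extends this to a run of cost $c$, which gives a chain with $c$ counted nodes.

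Conversely, take a chain for $t^\sharp$ with at least $c\ge1$ counted nodes, and cut it after the $c$-th one. The right-hand side of this node has a value. For (D11), this holds because the instance of $\ell_i$ was an argument of a state at (D4) and is therefore normal. We thus obtain a run of cost $c$ that ends in a $\mathsf{ret}$-state.

While the stack is not $\mathsf{bot}$, extend the run by (D7) and by (D10) with $o=\varepsilon$. The result is a run of cost at least $c$ that ends in some $\mathsf{ret}(E,\mathsf{bot})$. No DT applies to a state of this form, so it is the first such state. The run begins with (D1) and (D2), which lead to $\mathsf{call}_f(\vec u,w,\langle p\rangle_w,\mathsf{bot})$ for a value $w$ of $t$ and some $p\in\mathit{Pos}(w)$. By Lemma 7(b), $t$ has a call trace of cost at least $c$.

**Part (b).** For calls with defined roots, write $u\rhd u'$ if $u=\ell\sigma$ for a rule $\ell\to r$, the term $r$ has a subterm $g(\vec s\,)$, all $s_j\sigma$ are terminating, and $u'=g(\vec u\,')$ with $s_j\sigma\Downarrow u_j'$. Then a dependency pair leads from $u^\sharp$ to $u'^\sharp$. We claim that
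$$u\rhd u'\quad\text{implies}\quad\mathrm{dh}(u,\Rightarrow_{\mathrm{str}})\ge1+\mathrm{dh}(u',\Rightarrow_{\mathrm{str}}).\tag{2}$$

Since $\Rightarrow_{\mathrm{str}}$ is contained in $\to_{\mathsf i}^+$, repeated use of Lemma 6 gives $s_j\sigma\Rightarrow_{\mathrm{str}}^*u_j'$. These sequences can run side by side, so $g(\vec s\,)\sigma\Rightarrow_{\mathrm{str}}^*u'$. There is no innermost redex strictly above a non-normal subterm. Hence every $\Rightarrow_{\mathrm{str}}$-sequence from $g(\vec s\,)\sigma$ extends to one of the same length from $r\sigma$. Together with $u\Rightarrow_{\mathrm{str}}r\sigma$, this proves (2).

Suppose that $t$ is not terminating. Then $t=\ell\sigma$ for a rule with $r\sigma$ not terminating. By (N), $t\rhd t'$ for a call $t'$ that is not terminating. Repeating this gives an infinite $\rhd$-sequence. So $\mathit{Cplx}_{P_\mu^+}(t^\sharp)=\omega$, and $\mathrm{dh}(t,\Rightarrow_{\mathrm{str}})=\omega$ by (2). For such $t$, this proves the first inequality and the equality for $\mathrm{str}$. It also proves the last assertion of the theorem.

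Suppose that $t$ is terminating. The first inequality follows from (a), since every chain of $P_\mu$ is a chain of $P_\mu^+$. For the equality, consider a finite chain of $P_{\mathrm{str}}^+$ for $t^\sharp$. It consists of $m\ge0$ dependency pairs, giving $t\rhd^m t'$ with $t'$ terminating, followed by a possibly empty chain of $P_{\mathrm{str}}$ for $t'^\sharp$. By (a) and (2), its number of counted nodes is at most
$$m+\mathrm{dh}(t',\Rightarrow_{\mathrm{str}})\le\mathrm{dh}(t,\Rightarrow_{\mathrm{str}}).$$
Infinite chains are covered by their finite prefixes.

Finally, every DT of $P_\mu^+$ belongs to $P_{\mathrm{str}}^+$, and it is counted in one iff it is counted in the other. With Theorem 1, we obtain for every $t$
$$\mathit{Cplx}_{P_\mu^+}(t^\sharp)\le\mathit{Cplx}_{P_{\mathrm{str}}^+}(t^\sharp)=\mathrm{dh}(t,\Rightarrow_{\mathrm{str}})\le\mathit{Cplx}_{P_{\mathrm{PDT}}}(t^\sharp).\qquad∎$$

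### A.3 Proof of Corollary 1

We recall the standard argument that the Gross–Knuth strategy is fastest. Write $\to_\circ$ for multisteps, including the empty one. Let $F(s)$ be the result of contracting all redexes of $s$. It is the unique term with $s\Rrightarrow F(s)$ under $\mathrm{len}$.

Orthogonal TRSs have the *triangle property* [12, 13]: $s\to_\circ s'$ implies $s'\to_\circ F(s)$. Applying it twice shows that $s\to_\circ s'$ implies $F(s)\to_\circ F(s')$.

Let $t=t_0\to_\circ\cdots\to_\circ t_m$ with $t_m$ normal. By induction on $j$, we have $t_j\to_\circ^*F^j(t)$, because
$$t_{j+1}\to_\circ F(t_j)\to_\circ^*F^{j+1}(t).$$
Hence $F^m(t)=t_m$, and $\mathrm{dh}(t,\Rightarrow_{\mathrm{len}})\le m$. Such a sequence exists because $t$ is terminating. Each $\Rightarrow_{\mathrm{len}}$-step is itself a multistep, so $\mathrm{dh}(t,\Rightarrow_{\mathrm{len}})$ is the least possible $m$. Theorem 3(a) completes the proof. ∎

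### A.4 Proofs of Lemma 1 and Theorem 4

*Proof (of Lemma 1).* Fix one interpretation from the list, and give all variables the value 0. All polynomials are weakly monotone, so $\mathcal Q$-steps do not increase the interpretation of a term. In a chain tree, the interpretation of a node's left-hand side is therefore at least the sum of those of its children. It exceeds this sum if the node's DT is strictly oriented. So a chain tree for $t^\sharp$ has at most $\mathit{Pol}(t^\sharp)$ strictly oriented nodes.

For basic $t$, the arguments have interpretations in $\mathcal O(|t|)$. Hence $\mathit{Pol}(t^\sharp)\in\mathcal O(|t|^d)$. Summing over the list gives the claim. ∎

*Proof (of Theorem 4).* For each branch $\beta=(\ell\to r,\lambda)$, the prefixes of $\lambda$ in $\mathit{Pos}_d(r)$ form a chain. Fix a maximal chain containing it, and let $T_\beta$ be the corresponding Parallel Dependency Tuple.

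We extend each interpretation $\mathit{Pol}$ of the given proof by the template of Section 5. Interpret $\mathsf{pos}$ by 0 and each $\mathsf d_{g,i}$ by the identity. Then $\mathcal R^\circ$ is weakly oriented. Let $G_g=\mathit{Pol}(g^\sharp)$ for $g\in\Sigma_d$, and $G_g=0$ otherwise. Let $\delta_\beta=1$ if $\mathit{Pol}$ strictly orients $T_\beta$, and $\delta_\beta=0$ otherwise. Put
$$B_{\beta,\pi}=\delta_\beta+\sum_{\pi'}\mathit{Pol}(r|_{\pi'}^\sharp),$$
where $\pi'$ ranges over the prefixes of $\lambda$ in $\mathit{Pos}_d(r)$ that properly extend $\pi$.

Since $B_{\beta,\pi}\ge\delta_\beta$, the template weakly orients (D2), (D3), (D5), (D7) and (D9). For (D1) and (D6), both sides have the same interpretation. For (D8), the two sides are $\delta_\beta+e+k$ and $e+k$. The condition for (D4) is
$$\mathit{Pol}(\ell^\sharp)\ge\delta_\beta+\sum_{\pi'}\mathit{Pol}(r|_{\pi'}^\sharp),$$
where $\pi'$ now ranges over all prefixes of $\lambda$ in $\mathit{Pos}_d(r)$. This follows from the orientation of $T_\beta$.

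For (D10) and (D11), the two sides are $\delta_\beta+k$ and $k$. So these DTs are weakly oriented, and strictly oriented whenever $T_\beta$ is. Likewise, the right-hand side of each dependency pair is a component of a Parallel Dependency Tuple with the same left-hand side. The pair inherits that tuple's weak or strict orientation.

Every Parallel Dependency Tuple is strictly oriented by some interpretation in the given list. Hence so is every counted DT of $P_\mu^+$, and thus of $P_\mu$. The polynomials $\mathit{Pol}(f^\sharp)$ are unchanged, so the extended proof has degree $d$. ∎
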